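# A sharp $N^{3/2}$ law for Monte Carlo hierarchical inference with bounded weights and informative measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population analyses of gravitational-wave catalogs replace the exact likelihood with Monte Carlo sums over injections and single-event posterior samples. Arguments for regular parametric models suggest that $N$ events need of order $N$ injections, while guarantees for flexible models ask for $N^2$. We find the worst-case requirement for the *draws* from the estimated posterior to be correct. We assume that the weights relative to a common reference distribution are bounded above and below, and that measurement retains a fraction $\kappa$ of the information separating mixtures of model populations. The prior is otherwise arbitrary. Errors are averaged over catalogs drawn from the model and over catalog sizes within a factor of two. For $\kappa\ge 1/N$, any fixed number of draws from a two-pass corrected posterior is asymptotically exact once $N_{\rm found}\gg N^{3/2}/\sqrt\kappa$ and $N_{\rm PE}\gg\sqrt{N/\kappa}$, even if the log-likelihood variance diverges. In the worst case over these models, no method based on such samples can lower the first scaling, nor the second when $\kappa\le1/216$. The average over catalog sizes is essential: at one prescribed size and fixed $\kappa$, at least order $N^{5/3}$ injections can be necessary.

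## I. Introduction and summary of results

Hierarchical Bayesian inference turns a catalog of gravitational-wave (GW) detections into a posterior on the population that produced them [1]. The likelihood contains one integral for each event and one for the selection efficiency. The former are estimated with $N_{\rm PE}$ parameter estimation (PE) samples per event, and the latter with $N_{\rm found}$ detected simulated signals, or found injections. Both kinds of sample are expensive, so it matters how their numbers must grow with the catalog size $N$.

Two answers are in use. Farr [2] and Essick and Farr [3] argued that $N_{\rm found}\propto N$ is enough when the posterior narrows as $N^{-1/2}$. Talbot and Golomb [4] found much faster growth for flexible models. Keeping the log-likelihood variance below one requires $N_{\rm found}\propto N^2$ and $N_{\rm PE}\propto N$.

Heinzel and Vitale [5] split the error of a posterior estimator $\hat p$ into two parts. Precision concerns the scatter of $\hat p$ between Monte Carlo realizations. Accuracy concerns the distance from the mean estimator $\langle\hat p\rangle$ to the exact posterior $p$. They observed that normalization biases the posterior even when the likelihood is unbiased, and derived a correction to leading order in the log-likelihood covariance.

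The mean estimator is the distribution of one draw returned by the analysis. Likewise, $\langle\hat p^{\otimes R}\rangle$ is the joint distribution of $R$ draws from a single run. We ask how many Monte Carlo samples make those draws indistinguishable from exact ones. We assume bounded weights and a retained information fraction $\kappa$, both defined in Sec. II, and we average over catalogs drawn from the model. For fixed $\kappa>0$, our results are as follows.

1. **$N^{3/2}$ injections and $N^{1/2}$ samples per event are enough.** We apply the correction of Ref. [5] with independent samples in its two passes. Averaged over catalog sizes within a factor of two, the error of any fixed number of draws vanishes above these scales. This holds for every prior, in any dimension (Theorem 1). Each posterior probability is then estimated correctly by a single run (Corollary 1).

2. **No method can do with fewer.** Below the injection scale, every method has total variation error at least $1/2-o(1)$ on some model. The same holds below the PE scale when $\kappa\le1/216$. The dependence on $\kappa$ also matches (Theorem 2).

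3. **Exceptional catalog sizes cost more.** For a model tuned to one prescribed $N$, at least order $N^{5/3}$ injections are needed (Theorem 2).

4. **The correction changes the exponent.** Without it, order $N^2$ injections can be necessary even with exact measurements. With it, the draws can be correct while the precision statistic diverges (Sec. V).

Square-root requirements per observation are known for regular parametric problems, in simulated maximum likelihood [6] and in the correlated pseudo-marginal method [7]. The asymptotic accuracy scalings of Ref. [5] have the same exponents as ours, but were derived for a fixed finite-dimensional model with a Gaussian limiting posterior. General stability bounds for random posteriors [8–10] allow arbitrary priors, but become small only when the likelihood error does. Recent GW work aims to reduce that error [11, 12]. Our upper bound applies when it is large.

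The proofs use several known ideas. We bound a marginal divergence on an extended space, as in Refs. [13, 14], and compare planted with unplanted randomness, as in Ref. [15]. We also use tensorization of the "less noisy" order [16], the telescoping argument behind pinning and finite de Finetti theorems [17, 18], and the chain rule for Bayesian prediction [19]. A related square-root gain appears in sample amplification [20]. The lower bound combines the hidden-coordinate model [21] with a transition of random-energy type [22].

Section II defines the problem. Section III gives the upper bound, Sec. IV the lower bound, and Sec. V an example. We conclude in Sec. VI and give the longer proofs in the appendices. Angle brackets average over Monte Carlo samples at a fixed catalog. Kullback–Leibler (KL) divergences are in nats, and ${\rm TV}$ denotes total variation distance.

## II. Population analysis with Monte Carlo samples

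### A. The model

A source has parameters $\theta$ and produces data $d$. Its probability of detection depends only on $d$. We use one reference distribution $p(\theta|{\rm draw})$ both to draw injections and as the PE prior. All spaces are standard Borel.

Let $Q$ be the joint law of $(\theta,d)$ for a detected source from the reference distribution. Its $\theta$-marginal $q$ is the law of a found injection. Its conditional law $\nu_d$ of $\theta$ given $d$ is the PE posterior. We write $\nu(f)=\int f\,{\rm d}\nu$ and define

$$
w_\Lambda(\theta)=\frac{p(\theta|\Lambda)}{p(\theta|{\rm draw})},\qquad u_\Lambda=\frac{w_\Lambda}{q(w_\Lambda)},\qquad Kf(d)=\nu_d(f).
$$

Under the population $\Lambda$, a detected source has law $u_\Lambda(\theta)Q$. Its data therefore have density $Ku_\Lambda$ relative to the data marginal of $Q$. With prior $\pi$, the usual rate-marginalized posterior [1] is

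$$
p({\rm d}\Lambda)\propto\pi({\rm d}\Lambda)\prod_{i=1}^N Ku_\Lambda(d_i). \tag{1}
$$

**Assumption 1 (bounded weights).** For all $\Lambda$ and $\theta$, $B^{-1}\le u_\Lambda(\theta)\le B$.

**Assumption 2 (retained information).** For all mixtures $f,g$ of the densities $u_\Lambda$,

$$
{\rm KL}(Kf|Kg)\ge\kappa\,{\rm KL}(f|g),\qquad 0\le\kappa\le1 .
$$

Assumption 2 always holds with $\kappa=0$, and exact measurements give $\kappa=1$. It holds for every population model if a randomly chosen fraction $\kappa$ of detections is measured exactly. The constant is small when the model allows structure much finer than the measurement errors. Neither assumption limits the dimension of $\Lambda$ or requires the posterior to concentrate.

We will often use the following comparison. For densities with values in $[b^{-1},b]$, Taylor's theorem for $x\ln x$ gives

$$
\frac{1}{2b}\|f-g\|_2^2\le{\rm KL}(f|g)\le\frac b2\|f-g\|_2^2 . \tag{2}
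$$

### B. The corrected estimator

One pass uses $N_{\rm found}=JN$ independent found injections and $N_{\rm PE}=S$ independent PE samples per event, where $J$ and $S$ are positive integers. Set

$$
\delta=\frac1J+\frac1S .
$$

We call the injections pool $0$ and the PE samples of event $i$ pool $i$. Their sampling laws are $\nu_0=q$ and $\nu_i=\nu_{d_i}$, and their empirical measures are $\hat\nu_i$. Put $\omega_0=N/J$, and $\omega_i=1/S$ for $i\ge1$. The standard estimators of the likelihood and of the log-likelihood covariance are

$$
\hat{\mathcal L}(\Lambda)=\frac{\prod_{i=1}^N\hat\nu_i(w_\Lambda)}{\hat\nu_0(w_\Lambda)^N},\qquad
\hat C(\Lambda,\Lambda')=\sum_{i=0}^N\omega_i\,[c_i(\Lambda,\Lambda')-1],
$$

where

$$
c_i(\Lambda,\Lambda')=\frac{\hat\nu_i(w_\Lambda w_{\Lambda'})}{\hat\nu_i(w_\Lambda)\,\hat\nu_i(w_{\Lambda'})}.
$$

These expressions are unchanged if $w$ is replaced by $u$.

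The first pass computes the uncorrected *pilot* posterior $\tilde p\propto\pi\hat{\mathcal L}$. The second pass uses independent samples to form

$$
\hat p({\rm d}\Lambda)\propto\pi({\rm d}\Lambda)\,\hat{\mathcal L}(\Lambda)\exp\left[-\frac{\omega_0}{2}c_0(\Lambda,\Lambda)+\int\hat C(\Lambda,\Lambda')\,\tilde p({\rm d}\Lambda')\right]. \tag{3}
$$

The two terms in the exponent are the likelihood and posterior corrections of Ref. [5]. We have omitted constants and Bessel factors, and replaced $N(N+1)$ by $N^2$. Up to a constant, restoring them changes the exponent uniformly by $O(N\delta^2+\delta)$, which does not affect our bounds. We count Monte Carlo samples only, and treat integration over $\Lambda$ as exact.

## III. Posterior bias for an arbitrary prior

Draw $\Lambda\sim\pi$ and then a catalog of $N$ detections from $\Lambda$. We measure the error of $R$ draws from one run by

$$
\mathcal A_R(n)=\frac1n\sum_{N=n}^{2n-1}\mathbb E\,{\rm KL}\big(p^{\otimes R}\,\big|\,\langle\hat p^{\otimes R}\rangle\big). \tag{4}
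$$

For $R=1$, the divergence inside is the one targeted by the accuracy statistic of Ref. [5]. The average over $N$ is natural for Eq. (1). The log-uniform rate prior behind that equation gives each catalog size a weight proportional to $1/N$, which varies by less than a factor of two over this range.

**Theorem 1.** *Under Assumptions 1 and 2, the two-pass estimator (3) satisfies, for all $n,J,S,R\ge1$,*

$$
\mathcal A_R(n)\le C\left[\min\left\{\frac{n\delta^2}{\kappa},\,n\delta\right\}+\delta\right], \tag{5}
$$

*where $C$ depends only on $B$ and $R$. In particular, for fixed $B$ and $R$, the error tends to zero uniformly over all such models if $J/n_*\to\infty$ and $S/n_*\to\infty$, where*

$$
n_*=\min\{\sqrt{n/\kappa},\;n\}.
$$

In the usual variables, the first term is of order $\kappa^{-1}(N^3/N_{\rm found}^2+N/N_{\rm PE}^2)$. The log-likelihood variance is typically of order $N\delta$, so for fixed $\kappa>0$ it may grow almost as fast as $\sqrt N$.

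The case $R=2$ shows that repeated runs need not be averaged.

**Corollary 1.** *Let $\phi(\Lambda)\in[0,1]$ be any function, which may depend on the catalog but not on the Monte Carlo samples. Averaged as in Eq. (4), the mean squared error $\langle[\hat p(\phi)-p(\phi)]^2\rangle$ is at most $\sqrt{\mathcal A_2(n)/2}$.*

*Proof.* The range of $[\phi(\Lambda_1)-p(\phi)][\phi(\Lambda_2)-p(\phi)]$ has length at most one. Its mean is zero under $p^{\otimes2}$ and equals the mean squared error under $\langle\hat p^{\otimes2}\rangle$. Apply the inequalities of Pinsker and Jensen. ∎

This covers the probability of a credible region. It also covers the posterior probability of a model, since a model index can be part of $\Lambda$.

### A. Monte Carlo noise as fictitious data

The proof of Theorem 1 reads the error in Eq. (3) as the likelihood of an additional, fictitious observation. Suppose that observation were drawn from its posterior predictive distribution. Conditioning on it and then averaging would return $p$ exactly, however informative it was. The bias therefore comes only from drawing it with the wrong distribution.

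We show that the fictitious observation is no more informative than about $N\delta$ exactly measured sources. The correction centers it on the pilot prediction. Two errors remain: the pilot is imperfect, and sources that share an unknown $\Lambda$ are dependent.

To state this, define densities relative to $\nu_i$ by

$$
a_{i,\Lambda}=\frac{u_\Lambda}{\nu_i(u_\Lambda)},\qquad \bar a_i=\int a_{i,\Lambda}\,p({\rm d}\Lambda),\qquad\tilde a_i=\int a_{i,\Lambda}\,\tilde p({\rm d}\Lambda).
$$

All take values in $[B^{-2},B^2]$. The density $\bar a_0$ is the posterior predictive distribution of a detected source. For $i\ge1$, $\bar a_i$ is the population-informed posterior of event $i$.

Let $\gamma_0=2B^2R/J^2$, and $\gamma_i=2B^2R/S^2$ for $i\ge1$. Draw independent counts $j_0\sim{\rm Bin}(JN,\gamma_0)$ and $j_i\sim{\rm Bin}(S,\gamma_i)$, and let $\mathcal E=\{i\ge1:j_i\ge1\}$. Consider the exact joint posterior of the true parameters of the events in $\mathcal E$ and of $j_0$ future detections. Let $T$ be its KL divergence from the product of its marginals, averaged over the counts.

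**Proposition 1.** *Under Assumption 1, there are constants $C$ and $\delta_0>0$, depending only on $B$ and $R$, such that the following holds for $\delta\le\delta_0$. For every catalog and every fixed pilot $\tilde p$, with the average taken over the second pass,*

$$
{\rm KL}\big(p^{\otimes R}\big|\langle\hat p^{\otimes R}\rangle\big)\le C\Big[T+\sum_{i=0}^N\omega_i\,{\rm KL}(\bar a_i|\tilde a_i)+N\delta^2+\delta\Big]. \tag{6}
$$

The proof is in Appendix A. It expands in $\delta$ and does not require $N\delta$ to be small.

### B. Bounding the two remaining errors

Appendices B and C prove the following, under Assumptions 1 and 2 with $\kappa>0$ and $\delta\le\delta_0$.

**Lemma 1.** $\displaystyle\frac1n\sum_{N=n}^{2n-1}\mathbb E\,T\le\frac{Cn\delta^2}{\kappa}$.

**Lemma 2.** *For the uncorrected pilot,* $\displaystyle\frac1n\sum_{N=n}^{2n-1}\mathbb E\sum_{i=0}^N\omega_i\,{\rm KL}(\bar a_i|\tilde a_i)\le\frac{Cn\delta^2}{\kappa}$.

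*Proof of Theorem 1.* If $\delta>\delta_0$, the claim follows from the deterministic bound $|\ln({\rm d}p/{\rm d}\hat p)|\le CN$. Otherwise, convexity of KL lets us average Eq. (6) over the pilot. The two lemmas then give $C(n\delta^2/\kappa+\delta)$.

For the other bound, each source contributes at most $\ln B^4$ to $T$, and the expected number of sources is at most $CN\delta$. Also ${\rm KL}(\bar a_i|\tilde a_i)\le\ln B^4$ and $\sum_i\omega_i=N\delta$. Hence Eq. (6) is at most $CN\delta$ for every catalog. ∎

## IV. No method can use fewer samples

By a *method* we mean any rule that maps the PE samples and the parameters of the found injections to a distribution $\hat p$. It may know $N$, the prior, the population model, the reference distribution and $p(d|\theta)$. It may use unlimited computation. It is not told the selection function.

**Theorem 2.** *Let $\kappa$, $J$ and $S$ depend on $n$. Suppose that either*

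*(a) $J=o(n_*)$, or*

*(b) $S=o(n_*)$ and $\kappa\le1/216$.*

*Then*

$$
\liminf_{n\to\infty}\ \inf_{\rm methods}\ \sup_{\rm models}\ \frac1n\sum_{N=n}^{2n-1}\mathbb E\,{\rm TV}(p,\langle\hat p\rangle)\ge\frac12, \tag{7}
$$

*where the supremum is over models satisfying Assumption 1 with $B=3$ and Assumption 2. In case (a), this holds even if the method is given the data $d_i$. In case (b), it holds even if the method is given the selection function.*

*If the average is replaced by the single size $N=n$, the same statements hold with $n_*$ replaced by $\min\{n^{2/3}\kappa^{-1/3},n\}$.*

By Pinsker's inequality, Eq. (7) forces a KL error of at least $1/2-o(1)$ nats, or about $0.72$ bits.

The proof is in Appendix D. We split source space into $k$ blocks, and in block $b$ we hide one biased attribute among $2^b$. The log-likelihood of the correct attribute is of order $\kappa N/k$. The posterior finds that attribute abruptly when this log-likelihood passes $b\ln2$.

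With $k\asymp\sqrt{\kappa N}$, these thresholds cover the relevant range at unit spacing, so some block is usually near its threshold. Resolving that block requires its log-likelihood to within a constant. Since it contains $N/k$ events, this takes of order $N/k\asymp\sqrt{N/\kappa}$ samples per event.

## V. Example with many binary attributes

Let $\theta=d\in\{-1,1\}^W$, with uniform reference distribution and constant detection probability. Give prior mass $1/2$ to the featureless population $u_0=1$. Give mass $1/(2W)$ to each $u_l=1+\theta_l/2$, for $1\le l\le W$. The assumptions hold with $B=2$ and $\kappa=1$. The PE samples are exact, so we may take $S=J$.

Fix $N$ and $J$ and let $W\to\infty$. All but at most one of the attributes are independent and unbiased. By the law of large numbers, the exact Bayes factor for "some attribute is biased" tends to one. The uncorrected Monte Carlo Bayes factor tends to

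$$
\big\langle\hat\nu_0(u_1)^{-N}\big\rangle\ge\big\langle e^{-N[\hat\nu_0(u_1)-1]}\big\rangle=\cosh\!\Big(\frac1{2J}\Big)^{JN}\ge e^{N/(9J)} .
$$

So if $N_{\rm found}=o(N^2)$ and $W$ is large enough, the uncorrected analysis becomes certain of a hypothesis whose exact posterior probability is about $1/2$. The corrected analysis recovers $1/2$ once $N_{\rm found}\gg N^{3/2}$, in the averaged sense of Corollary 1.

Now evaluate the precision statistic of Ref. [5], using the exact posterior and the covariance $C(\Lambda,\Lambda')=(N/J)\,{\rm Cov}_q(u_\Lambda,u_{\Lambda'})$. As $W\to\infty$,

$$
\Pi=\frac12\left[\int C(\Lambda,\Lambda)\,{\rm d}p-\iint C(\Lambda,\Lambda')\,{\rm d}p\,{\rm d}p\right]\longrightarrow\frac{N}{16J}.
$$

For $J\asymp N^{3/4}$ this diverges, while $\mathcal A_R\to0$ for every fixed $R$. The two facts are compatible. Precision compares $\hat p$ with $p$ on all sets, including sets that depend on the Monte Carlo samples. It is a stronger requirement than correctness of a fixed number of draws.

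## VI. Conclusion

For bounded weights and retained information $\kappa\ge1/N$, the worst-case number of found injections needed for correct posterior draws scales as $N^{3/2}/\sqrt\kappa$, on average over catalogs and their sizes. The corresponding number of PE samples is $\sqrt{N/\kappa}$, with necessity proved for $\kappa\le1/216$. The correction of Heinzel and Vitale attains both scalings when its passes use independent samples. For $\kappa\le1/N$, the worst-case requirements are $N^2$ and $N$.

Assumption 1 excludes hard cutoffs that vary with $\Lambda$ and arbitrarily narrow populations. The averaging assumes that the model is correctly specified. We have not optimized the constants, which grow with $B$ and $R$, so Eq. (5) is a scaling law and not a numerical acceptance threshold.

We leave two questions open. At a prescribed catalog size and fixed $\kappa$, our results place the injection exponent between $5/3$ and $2$. We also do not know whether the likelihood correction alone, without a pilot, attains the optimal scaling.

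## Appendix A: Proof of Proposition 1

Fix the catalog and the pilot, and put $\zeta=N\delta^2+\delta$. Constants depend only on $B$ and $R$. Norms and inner products $(\cdot,\cdot)$ in pool $i$ are those of $L^2(\nu_i)$.

Let $P$ be the law of the second-pass samples. Put $b_{i,\Lambda}=a_{i,\Lambda}-\tilde a_i$, $t_0=-1/J$, and $t_i=1/S$ for $i\ge1$. For $\boldsymbol\Lambda=(\Lambda_1,\dots,\Lambda_R)$, let $h_i=\sum_r b_{i,\Lambda_r}$.

Define the *planted* law $P_{\boldsymbol\Lambda}$ by drawing all samples independently, with those in pool $i$ having law $(1+t_ih_i)\nu_i$. For small $\delta_0$ these densities lie in $[1/2,3/2]$, and all $\gamma_i\le1$. The size of pool $i$ times $t_i^2$ equals $\omega_i$, so Taylor expansion gives

$$
{\rm KL}(P_{\boldsymbol\Lambda}|P)=\tfrac12\sum_i\omega_i\|h_i\|^2+O(\zeta). \tag{A1}
$$

### 1. The corrected log-likelihood error

We suppress $\Lambda$ in $a_i$ and $b_i$. After adding terms independent of $\Lambda$, Eq. (3) becomes $\hat p=p\,e^{\ell_\Lambda}/Z$. Here $Z=\int e^{\ell_\Lambda}{\rm d}p$ and $\ell_\Lambda=\sum_{i=0}^N\ell_i$, with

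$$
\begin{aligned}
\ell_0&=-N\ln\hat\nu_0(a_0)+N[\hat\nu_0(\tilde a_0)-1]+\omega_0\Big[\int c_0(\Lambda,\Lambda')\,\tilde p({\rm d}\Lambda')-\tfrac12c_0(\Lambda,\Lambda)-\tfrac12\|\tilde a_0\|^2\Big],\\
\ell_i&=\ln\frac{\hat\nu_i(a_i)}{\hat\nu_i(\tilde a_i)}+\frac{X_i}{S},\qquad X_i=\int c_i(\Lambda,\Lambda')\,\tilde p({\rm d}\Lambda')-\|\tilde a_i\|^2\qquad(i\ge1).
\end{aligned}
$$

We claim that, uniformly in $\Lambda$ and $\boldsymbol\Lambda$,

$$
\ln\mathbb E_P\,e^{\ell_\Lambda}\le C\zeta, \tag{A2}
$$

$$
\mathbb E_{P_{\boldsymbol\Lambda}}\ell_\Lambda=\sum_i\omega_i\big[(b_i,h_i)-\tfrac12\|b_i\|^2\big]+O(\zeta). \tag{A3}
$$

The pools are independent, so we treat them separately.

*PE pools.* Let $\bar Y$ be the mean of $S$ independent, identically distributed bounded vectors with mean $y$ and covariance $\Sigma$. Its third and fourth central moments are $O(S^{-2})$. Thus, if $\Phi$ has four bounded derivatives on the convex hull of their range,

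$$
\mathbb E\,\Phi(\bar Y)=\Phi(y)+\frac{{\rm tr}[\Phi''(y)\Sigma]}{2S}+O(S^{-2}).
$$

Assumption 1 keeps all our denominators away from zero, so this applies for each $\Lambda'$. Dropping the index $i$, we obtain under $P$

$$
\mathbb E\frac{\hat\nu(a)}{\hat\nu(\tilde a)}=1-\frac{(b,\tilde a)}{S}+O(S^{-2}),\qquad
\mathbb E\Big[\frac{\hat\nu(a)}{\hat\nu(\tilde a)}X\Big]=(b,\tilde a)+O(S^{-1}).
$$

Since $X$ is bounded, it follows that $\mathbb E_Pe^{\ell_i}=1+O(S^{-2})$.

Under $P_{\boldsymbol\Lambda}$, for $f=a$ or $f=\tilde a$,

$$
\mathbb E\ln\hat\nu(f)=\frac{(f,h)}S-\frac{\|f\|^2-1}{2S}+O(S^{-2}),\qquad \mathbb EX=(b,\tilde a)+O(S^{-1}).
$$

Therefore $\mathbb E\ell_i=[(b,h)-\|b\|^2/2]/S+O(S^{-2})$. The errors from all $N$ pools sum to $O(N/S^2)$.

*Injection pool.* Let $v_{\Lambda'}$ be the vector obtained by applying $\hat\nu_0-q$ to $(u_\Lambda,u_{\Lambda'},u_\Lambda^2,u_\Lambda u_{\Lambda'})$, and let $V=\int|v_{\Lambda'}|^2\,\tilde p({\rm d}\Lambda')$. With exact averages in place of empirical ones, the last bracket in $\ell_0$ equals $-\|b_0\|^2/2$. A first-order Taylor expansion therefore gives

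$$
\ell_0=-N\hat\nu_0(b_0-\varphi/J)-\tfrac12\omega_0\|b_0\|^2+O(NV), \tag{A4}
$$

where $\varphi$ is a bounded function that does not depend on the samples and satisfies $q(\varphi)=0$.

Suppose the $JN$ injections are drawn independently with any density $1+O(1/J)$ relative to $q$. Each component of $v_{\Lambda'}$ then has mean $O(1/J)$. By Hoeffding's inequality it is sub-Gaussian about that mean, with variance proxy $O(1/(JN))$. Use Hölder's inequality over the four components and Jensen's inequality over $\Lambda'$. For any fixed $C'$ and small enough $\delta_0$, this gives

$$
\mathbb E[NV]=O(\zeta),\qquad\ln\mathbb E\,e^{C'NV}=O(\zeta). \tag{A5}
$$

Taking the mean of Eq. (A4) under $P_{\boldsymbol\Lambda}$ now gives the $i=0$ term of Eq. (A3).

For Eq. (A2), absorb the linear term of Eq. (A4) into the law of the injections:

$$
\mathbb E_Pe^{\ell_0}\le e^{-\omega_0\|b_0\|^2/2}\;q\big(e^{-(b_0-\varphi/J)/J}\big)^{JN}\;\mathbb E'e^{C'NV}.
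$$

Under $\mathbb E'$ the injections are independent with density $1+O(1/J)$, so Eq. (A5) applies. The logarithm of the middle factor is $\omega_0\|b_0\|^2/2+O(N/J^2)$. This proves Eqs. (A2) and (A3).

### 2. Comparison with the planted law

Let $\bar P=\int P_{\boldsymbol\Lambda}\,p^{\otimes R}({\rm d}\boldsymbol\Lambda)$. Consider two joint laws for $\boldsymbol\Lambda$ and the samples. In the first, $\boldsymbol\Lambda\sim p^{\otimes R}$ and the samples are planted. In the second, the samples have law $P$ and $\boldsymbol\Lambda\sim\hat p^{\otimes R}$.

Their $\boldsymbol\Lambda$-marginals are the two distributions in Eq. (6). Data processing gives

$$
{\rm KL}\big(p^{\otimes R}\big|\langle\hat p^{\otimes R}\rangle\big)\le\int\Big[{\rm KL}(P_{\boldsymbol\Lambda}|P)-\sum_r\mathbb E_{P_{\boldsymbol\Lambda}}\ell_{\Lambda_r}\Big]p^{\otimes R}({\rm d}\boldsymbol\Lambda)+R\,\mathbb E_{\bar P}\ln Z .
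$$

By Eqs. (A1) and (A3), the bracket equals

$$
-\sum_i\omega_i\sum_{r<s}(b_{i,\Lambda_r},b_{i,\Lambda_s})+O(\zeta).
$$

Each inner product has mean $\|\bar a_i-\tilde a_i\|^2\ge0$, so the integral is at most $C\zeta$. The variational inequality for KL gives $\mathbb E_{\bar P}\ln Z\le{\rm KL}(\bar P|P)+\ln\mathbb E_PZ$. With Eq. (A2), we conclude that

$$
{\rm KL}\big(p^{\otimes R}\big|\langle\hat p^{\otimes R}\rangle\big)\le R\,{\rm KL}(\bar P|P)+C\zeta . \tag{A6}
$$

### 3. Replacing samples by exactly measured sources

We replace the samples one at a time. A sample in pool $i$ is replaced by $R$ entries that are independent given $\boldsymbol\Lambda$. Entry $r$ is a draw from $a_{i,\Lambda_r}\nu_i$ with probability $\gamma_i$, and is otherwise blank. In the reference law $P$ we make the same replacement, using $\tilde a_i\nu_i$ for every entry.

A replacement cannot decrease the divergence. By the chain rule, it suffices to check this conditionally on everything else observed. Let $f_r$ be the conditional mean of $a_{i,\Lambda_r}$. The original sample has conditional density $1+t_i\sum_r(f_r-\tilde a_i)$. Bounding KL by $\chi^2$ and using Eq. (2), its conditional divergence is at most

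$$
t_i^2\Big\|\sum_r(f_r-\tilde a_i)\Big\|^2\le Rt_i^2\sum_r\|f_r-\tilde a_i\|^2\le\gamma_i\sum_r{\rm KL}(f_r|\tilde a_i).
$$

The right side is the sum of the marginal divergences of the new entries. Their joint divergence is at least this sum, because their reference law is a product.

After all replacements, the collections of entries with different labels $r$ are independent and identically distributed. Hence ${\rm KL}(\bar P|P)$ is at most $R$ times the divergence of one collection. That collection has $j_i$ draws from pool $i$, with the counts defined in Sec. III A. Its pattern of blanks has the same distribution under both laws.

Delete all but one draw from each nonempty PE pool. Each deletion lowers the divergence by at most $\ln B^4$. Since $\mathbb E(j_i-1)_+\le\mathbb E\,j_i(j_i-1)\le C/S^2$, the total cost is $O(N/S^2)$.

The remaining draws have exactly the posterior law of the true parameters of the events in $\mathcal E$ and of $j_0$ future detections. Their divergence from a product law equals their divergence from the product of their own marginals, plus the marginal divergences. Since $\mathbb Ej_i=2B^2R\,\omega_i$,

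$$
{\rm KL}(\bar P|P)\le C\Big[T+\sum_i\omega_i\,{\rm KL}(\bar a_i|\tilde a_i)+\frac N{S^2}\Big].
$$

Together with Eq. (A6), this proves the proposition. ∎

## Appendix B: Proof of Lemma 1

Let $\theta'_0,\theta'_1,\dots$ be the true parameters of additional detections, independent of the catalog given $\Lambda$. Write $I$ for mutual information and $d_{1:M}$ for the first $M$ events. Define

$$
g(M)=I(\theta'_0;d_{1:M}),
$$

with $g(M)=0$ for $M\le0$. This function is nondecreasing, and $g\le I(\theta'_0;\Lambda)\le\ln B$.

*Reduction to future detections.* Fix the counts, and put $j=|\mathcal E|+j_0$ and $M=N-|\mathcal E|$. Condition on the $M$ events outside $\mathcal E$, and let $m$ be the resulting predictive density. Among product laws, the product of the marginals minimizes the divergence that defines $T$. We may therefore use instead the factors $m\nu_i/\nu_i(m)$ for $i\in\mathcal E$ and $mq$ for the future detections.

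By the chain rule, the expected divergence can only increase if we include the data $(d_i)_{i\in\mathcal E}$ as variables, with reference law $mQ$ for each pair $(\theta_i,d_i)$. The law of $d_i$ given $\theta_i$ is the same on both sides, so those data can then be dropped. By exchangeability, the resulting bound is

$$
\sum_{s=1}^{j-1}I(\theta'_0;\theta'_{1:s}\,|\,d_{1:M})\le(j-1)_+\,I(\theta'_0;\theta'_{1:j}\,|\,d_{1:M}). \tag{B1}
$$

*Replacing exact measurements by noisy ones.* Let $(\theta,d)$ be a new detection, and let $Y$ be any collection of observations of other detections. The predictive densities of $\theta$ given $Y$ and given $(Y,\theta'_0)$ are mixtures of the $u_\Lambda$. Assumption 2 therefore gives

$$
I(\theta'_0;d\,|\,Y)\ge\kappa\,I(\theta'_0;\theta\,|\,Y).
$$

The right side is the information obtained by revealing $\theta$ with probability $\kappa$. Make this replacement successively for $L$ new events. If $L\ge8j/\kappa$, Chebyshev's inequality shows that at least $j$ of them are revealed with probability at least $1/2$. Hence

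$$
I(\theta'_0;\theta'_{1:j}\,|\,d_{1:M})\le2\,[g(M+L)-g(M)]. \tag{B2}
$$

*Averaging over sizes.* Couple the counts so that $j$ is nondecreasing in $N$, and let $j_*$ be its value at $N=2n$. Take $L=\lceil8j_*/\kappa\rceil$. Equations (B1) and (B2) give the bound

$$
2(j_*-1)_+\,[g(N+L)-g(N-j_*)].
$$

The sum of the bracket over $N$ telescopes, and is at most $(L+j_*)\ln B\le10j_*\ln B/\kappa$. Finally, $j_*$ is a sum of independent Bernoulli variables, so

$$
\mathbb E\,j_*(j_*-1)\le(\mathbb Ej_*)^2\le Cn^2\delta^2 .
$$

Dividing by $n$ proves the lemma. ∎

## Appendix C: Proof of Lemma 2

Construct the pilots for all catalog sizes together, by giving each new event its $S$ PE samples and a new batch of $J$ injections. Let $p_N$ and $\tilde p_N$ be the exact and pilot posteriors after $N$ events, with normalizing constants $Z_N$ and $\tilde Z_N$. Put

$$
m_N=\int u_\Lambda\,{\rm d}p_N,\qquad\tilde m_N=\int u_\Lambda\,{\rm d}\tilde p_N .
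$$

Let $y_N(\Lambda)$ be the mean of $u_\Lambda$ over batch $N$, and let $x_N=(y_1+\dots+y_N)/N$. Define $G_1=1$ and

$$
G_N=\frac{x_{N-1}^{N-1}\,y_N}{x_N^N},\qquad\Gamma_N=\int(1-G_N)\,{\rm d}\tilde p_{N-1}.
$$

The inequality of arithmetic and geometric means gives $G_N\le1$. With $z=y_N/x_{N-1}$ we also have $G_N\ge ze^{1-z}$, so $G_N$ is bounded below in terms of $B$.

*The predictive distribution.* The ratio $\hat\nu_N(u_\Lambda)/y_N$ lies in $[B^{-2},B^2]$. Hence

$$
\frac{\tilde Z_N}{\tilde Z_{N-1}}=\int\frac{\hat\nu_N(u_\Lambda)}{y_N}G_N\,{\rm d}\tilde p_{N-1}\le(1-B^{-4}\Gamma_N)\int\frac{\hat\nu_N(u_\Lambda)}{y_N}\,{\rm d}\tilde p_{N-1}.
$$

The identity $1/y=2-y+(y-1)^2/y$ gives $\langle1/y_N\rangle\le1+B^2/J$. Taking logarithms and applying Jensen's inequality to the new samples, we find

$$
\mathbb E\ln\frac{\tilde Z_N}{\tilde Z_{N-1}}\le\mathbb E\ln K\tilde m_{N-1}(d_N)+\frac{B^2}J-B^{-4}\,\mathbb E\Gamma_N .
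$$

For the exact posterior, $Z_N/Z_{N-1}=Km_{N-1}(d_N)$. This is also the density of $d_N$ given the earlier data and samples. Subtracting and summing gives

$$
\sum_{N=1}^{2n}\mathbb E\big[{\rm KL}(Km_{N-1}|K\tilde m_{N-1})+B^{-4}\Gamma_N\big]\le\mathbb E\ln\frac{Z_{2n}}{\tilde Z_{2n}}+\frac{2nB^2}{J}.
$$

Jensen's inequality over $\Lambda$ gives

$$
\ln\frac{Z_{2n}}{\tilde Z_{2n}}\le\int\Big[2n\ln x_{2n}-\sum_{i=1}^{2n}\ln\hat\nu_i(a_{i,\Lambda})\Big]{\rm d}p_{2n}.
$$

Here $\langle\ln x_{2n}\rangle\le0$. The identity for $1/y$ also gives $-\langle\ln\hat\nu_i(a_{i,\Lambda})\rangle\le B^4/S$. Using Assumption 2, we obtain

$$
\sum_{N=0}^{2n-1}\mathbb E\,{\rm KL}(m_N|\tilde m_N)\le\frac{Cn\delta}\kappa,\qquad\sum_{N=1}^{2n}\mathbb E\Gamma_N\le Cn\delta . \tag{C1}
$$

At catalog size $N$ we have $\bar a_0=m_N$ and $\tilde a_0=\tilde m_N$, so this controls pool $0$.

*Individual events.* By symmetry it suffices to treat event $N$. Put $H_N=\hat\nu_N(a_{N,\Lambda})\,G_N/y_N$. Then

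$$
\bar a_N=\frac{m_{N-1}}{\nu_N(m_{N-1})},\qquad
\tilde a_N=\frac{\int u_\Lambda H_N\,{\rm d}\tilde p_{N-1}}{\int\nu_N(u_\Lambda)H_N\,{\rm d}\tilde p_{N-1}} .
$$

We compare both with $a^\circ=\tilde m_{N-1}/\nu_N(\tilde m_{N-1})$. The chain rule, applied to the laws $m_{N-1}Q$ and $\tilde m_{N-1}Q$, gives

$$
\mathbb E\,{\rm KL}(\bar a_N|a^\circ)\le\mathbb E\,{\rm KL}(m_{N-1}|\tilde m_{N-1}).
$$

The function $H_N$ is bounded above and below. Given the catalog, the new samples are independent of $\tilde p_{N-1}$. Using $(1-G_N)^2\le1-G_N$, we get

$$
\mathbb E\|\tilde a_N-a^\circ\|_\infty^2\le C\,\mathbb E\int(H_N-1)^2\,{\rm d}\tilde p_{N-1}\le C(\delta+\mathbb E\Gamma_N).
$$

Equation (2), the triangle inequality and Eq. (C1) now give

$$
\sum_{N=n}^{2n-1}\mathbb E\,{\rm KL}(\bar a_N|\tilde a_N)\le\frac{Cn\delta}\kappa .
$$

The weights $\omega_i$ sum to $N\delta\le2n\delta$, which proves the lemma. ∎

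## Appendix D: Proof of Theorem 2

Symbols introduced in this appendix are local to it.

We may assume that $\kappa n\to\infty$. Indeed, let $U=J$ in case (a) and $U=S$ in case (b), so that $U=o(n)$. Replace $\kappa$ by $\max\{\kappa,(nU)^{-1/2}\}$. This shrinks the class of models and preserves the hypotheses for large $n$, for either version of $n_*$.

Fix large constants $H$ and $A$. All limits are first taken as $n\to\infty$, uniformly over the catalog sizes considered.

### 1. The model

If $\kappa\le1/216$, put $\rho=\sqrt{54\kappa}\le1/2$ and let $x$ be uniform on $[-\rho,\rho]$. If $\kappa>1/216$, which occurs only in case (a), put $\rho=1$ and let $x$ be uniform on $\{-1,1\}$. Given $x$, let $s\in\{-1,1\}$ have mean $x$. Define

$$
v=\mathbb Ex^2,\qquad\mu=\mathbb E\big[(1+x/2)\ln(1+x/2)\big].
$$

Then $v\asymp\mu\asymp\rho^2\asymp\kappa$.

Under the reference distribution, a source belongs to a uniformly chosen block $b\in\{1,\dots,k\}$ and carries $W_b$ independent copies $(s_l,x_l)$ of $(s,x)$. Its parameters are $\theta=(b,(s_l))$ and its data are $d=(b,(x_l))$. The hyperparameter $\Lambda=(\lambda_1,\dots,\lambda_k)$ is uniform on $\prod_b\{1,\dots,W_b\}$, and

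$$
w_\Lambda(\theta)=1+s_{\lambda_b}/2 .
$$

Put $\bar n=N/k$ and $m=\mu\bar n$. We use two choices of $k$ and $W_b$:

- For the average over sizes, $k=\lceil2\sqrt{\mu n}\rceil$ and $W_b=2^b$.
- For the single size $N=n$, $k=\lceil(\mu n)^{1/3}\rceil$ and $W_b=\lceil e^m\rceil$.

Call block $b$ a *candidate* if $|\ln W_b-m|\le\sqrt m$. In the first choice, $k/5\le m\le k/2$ for large $n$. In the second, every block is a candidate and $k\ge\sqrt m$. Both choices therefore satisfy

$$
m\to\infty,\qquad k=O(m),\qquad U=o(\bar n),\qquad\#\{\text{candidates}\}\ge\sqrt m . \tag{D1}
$$

The rest of the proof uses only these properties.

Put $\alpha=kA/n$, which tends to zero, and $A'=\alpha\bar n\in[A,2A]$. In case (b), every source is detected, and we set $\epsilon=0$. In case (a), we set $\epsilon=2\alpha/v=O(A/m)$ and take the detection probability proportional to

$$
\prod_l(1+\epsilon\tau_{bl}x_l),\qquad\tau_{bl}\in\{-1,1\}.
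$$

We draw the signs $\tau$ independently and uniformly. A lower bound on the mean risk over $\tau$ is also a lower bound on its maximum.

In case (a), the detected data have density

$$
f(d)=\frac{(1+x_{\lambda_b}/2)\prod_l(1+\epsilon\tau_{bl}x_l)}{\xi(\Lambda)},\qquad\xi(\Lambda)=1+\frac\alpha k\sum_b\tau_{b\lambda_b}, \tag{D2}
$$

relative to the reference law before selection. In case (b), the same formula holds with $\xi=1$.

Assumption 1 holds with $B=3$ for large $n$, since $u_\Lambda=w_\Lambda/\xi(\Lambda)$. If $\rho=1$, then $x=s$ and Assumption 2 is immediate.

Otherwise, note that under $Q$ the pairs $(s_l,x_l)$ are independent within each block, with ${\rm Var}\,x_l\ge v/2$ and ${\rm Var}\,s_l\le1$. A difference $\Delta$ of two mixtures is affine in the $s_l$ on each block, and $K$ replaces $s_l$ by $x_l$. Hence $\|K\Delta\|^2\ge(v/2)\|\Delta\|^2$. Equation (2) gives Assumption 2 with constant $v/18=\rho^2/54=\kappa$.

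### 2. A hidden sign in each block

Let $n_b$ be the number of events in block $b$. We call their values $(x_{il})_i$ column $l$ of the block, and call column $\lambda_b$ *special*. Given $\Lambda$, the signs and the block labels, all entries are independent. By Chernoff's bound and Eq. (D1), with probability tending to one we have $n_b=\bar n(1+o(1))$ for all $b$.

*Case (a).* Define

$$
\sigma_b=\tau_{b\lambda_b},\qquad X_b=\sum_{i\in b}\ln(1+x_{i\lambda_b}/2),\qquad L_{bl}=\prod_{i\in b}\frac{1+x_{il}/2}{1+\alpha\tau_{bl}} .
$$

The variable $L_{bl}$ is the likelihood ratio for column $l$ being special. The posterior at $\Lambda'$ is proportional to $F(\Lambda')\prod_bL_{b\lambda'_b}$, where

$$
F(\Lambda')=\xi(\Lambda')^{-N}\prod_b(1+\alpha\tau_{b\lambda'_b})^{n_b}.
$$

Changing one $\lambda'_b$ changes $\ln F$ either by zero or by

$$
\pm\big[2\alpha n_b(1+o(1))-2\alpha\bar n(1+o(1))\big]=o(1).
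$$

Moreover, $\ln L_{b\lambda_b}=X_b-\sigma_bA'+o(1)$.

*Case (b).* Put $L_{bl}=\prod_{i\in b}(1+x_{il}/2)$ and $F=1$. Write the special entries as $\psi(z_i)$, where the $z_i$ are standard normal and $\psi$ is the increasing quantile map. If $\phi$ is the normal density, then $\psi'=2\rho\phi/(1+\psi/2)$. Thus $G=\ln(1+\psi/2)$ satisfies

$$
0\le G'\le C\rho,\qquad|G''|\le C\rho,\qquad\mathbb EG'(z)\asymp\rho .
$$

Draw independent uniform signs $\sigma_b$. Replace the special entries in block $b$ by $\psi(z_i-\sigma_b\eta)$, where $\eta=\alpha/\mathbb EG'(z)$. Note that $\bar n\eta^2=O(A^2/m)$.

This changes the law of the catalog by $o(1)$ in total variation. Indeed, given $\Lambda$ and block labels with all $n_b\le2\bar n$, the $\chi^2$ divergence of the shifted Gaussian mixture from the original Gaussian is

$$
\prod_b\cosh(n_b\eta^2)-1=O(kA^4/m^2)=o(1).
$$

We may therefore evaluate the risk under the modified law. Put $X_b=\sum_{i\in b}G(z_i)$. Taylor's theorem, Hoeffding's inequality and a union bound show that $\ln L_{b\lambda_b}=X_b-\sigma_bA'+o(1)$ for all blocks and both signs, with probability tending to one.

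In both cases, with probability tending to one, the exact posterior odds of the event $\{\lambda'_b=\lambda_b\}$ are

$$
\frac{\exp[X_b-\ln W_b-\sigma_bA'+o(1)]}{Y_b},\qquad Y_b=\frac1{W_b}\sum_{l\ne\lambda_b}L_{bl}. \tag{D3}
$$

### 3. Some block is near its threshold

Call a candidate *regular* if $|n_b-\bar n|\le H\sqrt{\bar n}$. By the inequalities of Chebyshev and Markov, at least half the candidates are regular with probability at least $1-4/H^2$, for large $n$. Call a regular candidate *critical* if $|X_b-\ln W_b|\le A/2$.

Condition on $\Lambda$, the signs and the block labels. In a regular candidate, $X_b$ is a sum of $n_b$ independent, identically distributed terms. Each is bounded by $\rho$, has mean $\mu+O(\epsilon\rho^2)$, and has variance of order $\rho^2$. So $X_b$ has mean $m+O(H\sqrt m)$ and variance of order $m$.

The Berry–Esseen theorem now shows that the block is critical with probability at least $(c_HA-C)/\sqrt m$. Here $c_H>0$ depends only on $H$, and $C$ is absolute. The blocks are conditionally independent. Hence a critical block exists except with probability

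$$
4/H^2+e^{-(c_HA-C)/2}+o(1). \tag{D4}
$$

Let $b$ be the first critical block. Its choice does not involve the columns that determine $Y_b$. We have $\mathbb EY_b\le1$, so Markov's inequality controls the upper tail of $Y_b$.

For the lower tail, put $t=e^{-A/4}$. Let $\mathbb P$ be the conditional law of the nonspecial columns of block $b$. For $l\ne\lambda_b$, let $\mathbb P_l=L_{bl}\mathbb P$, which makes column $l$ special. The same normal approximation gives $\mathbb P_l(L_{bl}\le tW_b)\ge c_H$, after decreasing $c_H$ if necessary. By independence of the columns,

$$
\mathbb P_l(Y_b\le2t)\ge c_H\,\mathbb P(Y_b\le t).
$$

On the other hand,

$$
\frac1{W_b}\sum_{l\ne\lambda_b}\mathbb P_l(Y_b\le2t)=\mathbb E\big[Y_b\mathbf 1\{Y_b\le2t\}\big]\le2t .
$$

Thus $\mathbb P(Y_b\le t)\le4t/c_H$, and

$$
\mathbb P\big(|\ln Y_b|>A/4\big)\le(1+4/c_H)\,e^{-A/4}. \tag{D5}
$$

Outside these exceptional events, the odds (D3) are at least $e^{A/4-o(1)}$ when $\sigma_b=-1$. They are at most $e^{-A/4+o(1)}$ when $\sigma_b=1$. The exact posteriors for the two signs are therefore at total variation distance at least $1-2e^{-A/4}-o(1)$.

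### 4. The samples cannot determine the sign

Let $\Phi$ flip $\sigma_b$ in the first critical block, and do nothing if there is none. In case (a) it holds the data fixed. In case (b) it holds the $z_i$ and the nonspecial columns fixed. Criticality is unaffected, so $\Phi$ is an involution.

In case (b), $\Phi$ preserves the joint law exactly. In case (a), it preserves it up to $o(1)$ in total variation. To see this, fix $\tau$, $\Lambda$ and a block $b$. Let $r(d)$ be the ratio of the densities (D2) after and before flipping $\sigma_b$. Then

$$
\mathbb Er=1,\qquad|\ln r|\le C\big(\epsilon\rho\,\mathbf 1\{d\text{ is in block }b\}+\alpha/k\big).
$$

The log-ratio for the whole catalog is thus a sum of independent terms of size $O(A/m)$. Its mean and variance are both $O(A^2/m)$. Bernstein's inequality bounds its absolute value by $m^{-1/4}$, except with probability $2e^{-c_A\sqrt m}$. A union bound over the $k=O(m)$ blocks shows that the density ratio under $\Phi$ tends to one in probability, as required.

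We next compare the laws of the method's inputs before and after the flip.

In case (a), the data and the law of the PE samples are unchanged. A found injection has a uniform block label and independent attributes with means $2\alpha\tau_{bl}$. The flip changes one of these means. The KL divergence between the two laws of the injection set is therefore $O(JN\alpha^2/k)=O(A^2J/\bar n)$.

In case (b), the law of the injections is unchanged. For each event in block $b$, the flip changes the mean of one PE attribute by $O(\rho\eta)=O(\alpha)$. That mean stays in $[-1/2,1/2]$. The KL divergence between the two laws of the PE samples is therefore $O(\bar nS\alpha^2)=O(A^2S/\bar n)$.

By Eq. (D1), the relevant divergence tends to zero. By data processing and Pinsker's inequality, $\Phi$ changes $\langle\hat p\rangle$ by $o(1)$ in total variation, uniformly over methods.

Finally, write $\mathcal R={\rm TV}(p,\langle\hat p\rangle)$. Outside the exceptional events, the triangle inequality gives $\mathcal R+\mathcal R\circ\Phi\ge1-2e^{-A/4}-o(1)$. Since $\Phi$ nearly preserves the law, Eqs. (D4) and (D5) give

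$$
2\,\mathbb E\mathcal R\ge1-\frac4{H^2}-e^{-(c_HA-C)/2}-\Big(3+\frac4{c_H}\Big)e^{-A/4}-o(1).
$$

This holds uniformly over the catalog sizes considered. Average over those sizes and, in case (a), choose the worst $\tau$. Letting $n\to\infty$, then $A\to\infty$, and then $H\to\infty$ proves the theorem. ∎
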